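\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep,leftmargin=2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\CReg}{\widehat{\operatorname{Reg}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fast Convergence of Alternating Hedge in General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
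In alternating Hedge, the players take turns applying the ordinary multiplicative weights update.
A modified-Hamiltonian argument recently gave this rule an $O(\log T/T)$ convergence rate in two-player zero-sum games.
General payoffs have no such Hamiltonian structure, and the best known rates of this rule for coarse correlated equilibrium (CCE) were $O(T^{-2/3})$ for two players and $O(T^{-1/2})$ for arbitrary games.
We show that the iterates of alternating Hedge yield an $O(\log T/T)$-CCE in every two-player general-sum game, and in every multi-player game whose interaction graph is bipartite.
The equilibrium is a local average: a payoff-independent linear combination of products of nearby iterates.
Some of its weights are negative, yet it is a probability distribution.
We also show that both the negative weights and the bipartite structure are necessary.
Local averages with nonnegative weights cannot beat $T^{-2/3}$, and on a graph with an odd cycle no local average beats $T^{-1/2}$.
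Finally, taking turns back and forth instead of cyclically gives the rate $O(T^{-2/3})$ in all finite games.
\end{abstract}

\section{Introduction}
When every player of a finite game has small external regret, the distribution of play is an approximate coarse correlated equilibrium (CCE).
The most basic rule with this property is Hedge, also called multiplicative weights \citep{freund1997}.
Under simultaneous play its regret over $T$ rounds is of order $\sqrt T$, even against another copy of itself \citep{chen2020}.
Faster rates are usually obtained by changing the update.

Alternation keeps the update and changes only its timing.
In \emph{alternating Hedge}, the players move one after another, and each responds to the latest strategies of the others.
For two-player zero-sum games, a sequence of modified-energy arguments reduced the sum of the regrets to $O(T^{1/3})$ \citep{wibisono2022}, then to $O(T^{1/5})$ \citep{katona2026}, and finally to $O(\log T)$ \citep{nan2026}.

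\citet[Section~5]{wibisono2022} asked what alternation achieves in multi-player games with general payoffs.
In quantitative form: for which games do $T$ rounds of alternating Hedge produce a CCE with error close to $1/T$?

For two players, \citet{hait2025} proved the rate $O(T^{-2/3})$ by bounding the alternating regret of Hedge against an adversary.
They also showed that this adversarial bound is tight for Hedge, so their route cannot give more.
\citet{tao2026} and \citet{zhang2026} reached $O(1/T)$ with different updates.
For Hedge itself, to our knowledge, the two-player rate has not been improved, and nothing better than $O(T^{-1/2})$ was known for arbitrary games with three or more players.

There are two obstacles to using the zero-sum argument.
It expands a conserved energy in Poisson brackets, and a general-sum game supplies neither the energy nor the bracket.
It also controls only the sum of the regrets, whereas a CCE requires a bound for each player.
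The second obstacle is real: we show that individual regrets can be of order $T^{1/3}$ even in zero-sum games.

\paragraph{Our result.}
We prove that unmodified alternating Hedge yields an $O(\log d\log T/T)$-CCE in every two-player game with at most $d$ actions per player (Theorem~\ref{thm:main}).
The same holds, with an extra factor $n$, for $n$-player games with a bipartite interaction graph.
The main tool is the idea of \citet{nan2026}: correct the energy to an order $N=\Theta(\log T)$, and control the error uniformly over the dual space with a stepsize of order $1/N$.
We apply it to each player separately.
The corrected energy is not conserved, but its change equals the player's regret against corrected strategies of the opponents.
On a bipartite graph, these corrections fit together into a single probability distribution.

That distribution is a weighted average of products of nearby iterates, with some negative weights.
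Within this class of averages, Theorem~\ref{thm:lower} shows that nonnegative weights give at best $T^{-2/3}$, and that every non-bipartite graph forces the rate $T^{-1/2}$.
Together the two theorems determine the best exponent for cyclic turn-taking on every interaction graph.
Lastly, a back-and-forth order of turns achieves $O(T^{-2/3})$ in all games (Theorem~\ref{thm:snake}).

\subsection{Related work}

\paragraph{Alternation beyond two-player zero-sum games.}
\citet{bailey2020} proved bounded regret for unconstrained alternating gradient descent, and \citet{bailey2021} treated a class of unconstrained multi-agent zero-sum games.
\citet{cevher2023} and \citet{hait2025} studied alternating regret on constrained domains.
The algorithms of \citet{tao2026} and \citet{zhang2026} have alternating regret $O(\log d)$, so their empirical play is an $O(\log d/T)$-CCE in two-player games.
Their rate is better than ours by a logarithm, and it needs no corrected average.
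Our question is about Hedge itself, to which their analyses do not apply.

\paragraph{Fast rates under simultaneous play.}
Optimistic Hedge has polylogarithmic individual regret in general-sum games \citep{daskalakis2021}.
Later work obtained logarithmic regret \citep{ha2026}, limits for fixed stepsizes \citep{dagan2026}, and constant regret for other optimistic rules \citep{soleymani2026,haluo2026}.
All these methods predict the next utility vector.
High-order finite differences of the trajectory, which we also use, were introduced into this literature by \citet{daskalakis2021}.

\paragraph{Modified energies and discrete averaging.}
Exponentially accurate approximation of an analytic near-identity map by a flow is classical \citep{benettin1994,hairer2006}.
\citet{gelfreich2018} construct the approximating vector field by applying central differences to the iterates of the map.
We use their device in place of the Baker--Campbell--Hausdorff series.
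The back-and-forth order is the symmetric splitting of \citet{strang1968}.

\section{Preliminaries}

We consider a game with $n\ge2$ players.
Player $i$ has a finite action set $\mathcal A_i$ of size at most $d$, where $d\ge2$, and a utility function $U_i:\prod_l\mathcal A_l\to[-1,1]$.
The game is \emph{played on} a graph $\mathcal G$ with vertex set $\{1,\dots,n\}$ if each $U_i$ depends only on the actions of $i$ and of its neighbors \citep{kearns2001}.
For a signed measure $\nu$ on action profiles, set
\[
U_i(\nu):=\sum\nolimits_a\nu(a)U_i(a),\qquad
V_i(\nu)_b:=\sum\nolimits_a\nu(a)U_i(b,a_{-i})\quad(b\in\mathcal A_i).
\]

\paragraph{Entropy and the dual space.}
A point of the dual space is $z=(u_1,\dots,u_n)$ with $u_i\in\R^{\mathcal A_i}$.
It determines the mixed strategies $x_i=\nabla F_i(u_i)$, where $F_i(u_i)=\log\sum_be^{u_{i,b}}$.
We write $V_i(z):=V_i(x_1\otimes\dots\otimes x_n)$.
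This vector does not depend on $u_i$, and $\norm{V_i(z)}_\infty\le1$.

\paragraph{Alternating Hedge.}
A \emph{turn} of player $i$ with stepsize $\eta$ is the map $\phi_i^\eta$ that replaces $u_i$ by $u_i+\eta V_i(z)$ and fixes the other blocks.
Its inverse is $\phi_i^{-\eta}$.
In one \emph{round}, the players move in the order $1,\dots,n$:
\begin{equation}
z_0=0,\qquad z_{k+1}=\M_\eta(z_k),\qquad \M_\eta:=\phi_n^\eta\circ\dots\circ\phi_1^\eta .
\tag{AltHedge}\label{eq:alt}
\end{equation}
Let $u_{i,k}$ and $x_{i,k}$ be the dual variable and strategy of player $i$ at $z_k$.
The utility vector that it observes on its next turn is $v_{i,k}:=(u_{i,k+1}-u_{i,k})/\eta$.

\paragraph{Continuous-time dynamics.}
For a player $i$ and an action $b$, define the energy
\[
\Gamma_{i,b}(z):=F_i(u_i)-u_{i,b}=-\log x_i(b)\ge0 .
\]
Along the flow $\dot u_i=V_i(z)$, with $e_b$ the $b$-th unit vector, the chain rule gives
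\begin{equation}\label{eq:balance}
\frac{d}{dt}\Gamma_{i,b}(z)=-\ip{e_b-x_i}{V_i(z)} .
\end{equation}
The energy thus falls at the rate at which regret against $b$ accumulates, and the regret of the flow is bounded \citep{sorin2009}.
We seek a discrete version of this balance law.
Since $F_i$ is $1$-Lipschitz for $\norm\cdot_\infty$, the discrete iterates satisfy
\begin{equation}\label{eq:slow}
\Gamma_{i,b}(z_0)\le\log d,\qquad |\Gamma_{i,b}(z_{k+1})-\Gamma_{i,b}(z_k)|\le2\eta .
\end{equation}

\paragraph{Equilibrium gap and local averages.}
For a signed measure $\nu$ of total mass one, let
\[
\Gap(\nu):=\max\nolimits_{i,b}\,\bigl(V_i(\nu)_b-U_i(\nu)\bigr).
\]
An \emph{$\varepsilon$-CCE} is a probability distribution with gap at most $\varepsilon$.

\begin{definition}[Local average]
Let $W\ge1$ be an integer.
Let $\gamma_j$, for $j\in\{-W,\dots,W\}^n$, be real weights with $\sum_j\gamma_j=1$ and $\sum_j|\gamma_j|\le2W$.
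The \emph{local average of width $W$} with these weights is
\[
\mu=\frac1T\sum_{k=W}^{W+T-1}\sum_j\gamma_j\;x_{1,k+j_1}\otimes\dots\otimes x_{n,k+j_n}.
\]
The weights may depend on $T$, $\eta$ and $\mathcal G$, but not on the game.
\end{definition}

The empirical distribution of play, recorded after every turn or after every round, is a local average of width one with nonnegative weights.

\section{Near-$1/T$ Equilibrium Bounds}\label{sec:main}
This section constructs a local average of width $O(\log T)$ and bounds its gap.

\subsection{Notation and Assumptions}

\begin{assumption}[Two sides]\label{ass:sides}
The game is played on a bipartite graph with sides $\mathcal L$ and $\mathcal R$, and in each round the players of $\mathcal L$ move before those of $\mathcal R$.
\end{assumption}

Every two-player game satisfies this assumption.
So do games on trees and grids, once the players are numbered suitably.
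A utility may depend jointly on all neighbors; it need not be a sum over edges.
We write
\[
X_k:=\bigotimes\nolimits_{i\in\mathcal L}x_{i,k},\qquad Y_k:=\bigotimes\nolimits_{i\in\mathcal R}x_{i,k}.
\]
The vector $V_i(\nu)$ depends only on the marginal of $\nu$ on the side opposite to $i$, so
\begin{equation}\label{eq:feedback}
v_{i,k}=V_i(Y_k)\quad(i\in\mathcal L),\qquad v_{i,k}=V_i(X_{k+1})\quad(i\in\mathcal R).
\end{equation}

Fix an integer $N\ge1$. We use the classical central-difference weights and their tail sums:
\begin{equation}\label{eq:weights}
\alpha_s:=\frac{(-1)^{s-1}(N!)^2}{s\,(N-s)!\,(N+s)!}\quad(1\le s\le N),
\qquad
c_j=c_{-1-j}:=\sum_{s=j+1}^N\alpha_s\quad(0\le j<N).
\end{equation}
Sums involving $c_j$ run over $-N\le j<N$, and $\sum_jc_j=1$ by Lemma~\ref{lem:weights}.
The \emph{corrected average} is
\begin{equation}\label{eq:output}
\mu_T^{[N]}:=\frac1T\sum_{k=N}^{N+T-1}X_k\otimes\widehat Y_k,
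\qquad \widehat Y_k:=\sum\nolimits_jc_jY_{k+j}.
\end{equation}
It is a local average of width $N$, and it uses fewer than $T+2N$ rounds.
For example,
\[
N=1:\ \ \widehat Y_k=\frac{Y_{k-1}+Y_k}2,
\qquad
N=2:\ \ \widehat Y_k=\frac{-Y_{k-2}+7Y_{k-1}+7Y_k-Y_{k+1}}{12}.
\]
For two players, $\mu_T^{[1]}$ is exactly the empirical distribution of the first $2T$ turns.

\subsection{Analysis}

The proofs for this section are in Appendix~\ref{app:main}.
We first reduce the gap to a regret against the corrected utility vectors $\widehat v_{i,k}:=\sum_jc_jv_{i,k+j}$.

\begin{lemma}[Gap decomposition]\label{lem:decomp}
Define
\[
\CReg_T:=\max_{i,b}\sum_{k=N}^{N+T-1}\ip{e_b-x_{i,k}}{\widehat v_{i,k}} .
\]
Under Assumption~\ref{ass:sides}, $T\Gap(\mu_T^{[N]})\le\CReg_T+8N$.
\end{lemma}

For a player in $\mathcal L$, this is immediate from \eqref{eq:feedback}.
A player in $\mathcal R$ needs the correction on the other side, applied to $X_k$ in place of $Y_k$.
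The symmetry $c_j=c_{-1-j}$ matches the half-round offset between the sides, and it lets us move the correction across at the cost of boundary terms.

To bound $\CReg_T$, we define for $k\ge N$ the \emph{modified energy}
\begin{equation}\label{eq:modified}
\widehat\Gamma_{i,b}^{[N]}(z_k):=\sum\nolimits_jc_j\,\Gamma_{i,b}(z_{k+j}).
\end{equation}
Its change over one round is the central difference
$\sum_s\alpha_s\bigl(\Gamma_{i,b}(z_{k+s})-\Gamma_{i,b}(z_{k-s})\bigr)$.
The linearization of $\Gamma_{i,b}$ at $z_k$ contributes exactly $-\eta\ip{e_b-x_{i,k}}{\widehat v_{i,k}}$ to this difference.
The next lemma shows that the nonlinear part contributes nothing through order $2N$.

\begin{lemma}[Formal chain rule]\label{lem:formal}
Let $z$ be a point of the dual space, and let $D$ be a real-analytic function with $D(z)=0$ and $\nabla D(z)=0$.
Then the function
\[
\eta\mapsto\sum\nolimits_{s=1}^N\alpha_s\bigl(D(\M_\eta^sz)-D(\M_\eta^{-s}z)\bigr)
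\]
has zero Taylor coefficients at $\eta=0$ in all degrees up to $2N$.
\end{lemma}

A formal statement is not enough when $N$ grows with $T$.
We need a bound on the remainder that is explicit in $N$ and uniform in $z$, since the dual iterates may be unbounded.

\begin{lemma}[Modified-energy estimates]\label{lem:tool}
In any $n$-player game, let $N\ge1$ and $0<\eta\le\frac1{8nN}$.
For all $i$, $b$ and $k\ge N$,
\begin{align*}
\bigl|\widehat\Gamma_{i,b}^{[N]}(z_k)-\Gamma_{i,b}(z_k)\bigr|&\le4\eta N,\\
\bigl|\widehat\Gamma_{i,b}^{[N]}(z_{k+1})-\widehat\Gamma_{i,b}^{[N]}(z_k)+\eta\ip{e_b-x_{i,k}}{\widehat v_{i,k}}\bigr|&\le3\eta\,4^{-N}.
\end{align*}
\end{lemma}

\begin{remark}
This lemma is modeled on Lemma~3.6 of \citet{nan2026}.
That lemma also pairs a closeness bound with a one-step error that is exponentially small in $N$ when $\eta$ is of order $1/N$.
It concerns a joint energy that is conserved in zero-sum games.
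Ours concerns the balance law \eqref{eq:balance}, which holds for each player in every game.
\end{remark}

It remains to check that the corrected average is a distribution.
This holds because Hedge changes each probability only by a factor close to one over the averaging window.

\begin{lemma}[Positivity]\label{lem:positive}
If $0<\eta\le\frac1{8nN}$, then for every $k\ge N$ the measure $\widehat Y_k$ is a probability distribution, and $\widehat Y_k\le2Y_k$ pointwise.
\end{lemma}

Summing the second estimate of Lemma~\ref{lem:tool} and bounding the endpoints with the first gives
\begin{equation}\label{eq:creg}
\CReg_T\le\frac{\log d}\eta+10N+3T4^{-N}.
\end{equation}
The last term is bounded once $N$ is logarithmic in $T$.

\begin{theorem}[Near-$1/T$ convergence of alternating Hedge]\label{thm:main}
Under Assumption~\ref{ass:sides}, for an integer $T\ge2$, set $N=\lceil\log_4T\rceil$ and $\eta=\frac1{8nN}$.
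Then the corrected average $\mu_T^{[N]}$ of the iterates of \eqref{eq:alt} is a probability distribution, and
\[
\Gap\bigl(\mu_T^{[N]}\bigr)\le\frac{8nN\log d+18N+3}{T}.
\]
In particular, in every two-player general-sum game it is an $O(\log d\log T/T)$-CCE.
\end{theorem}

With two players, the equilibrium is implemented by a public uniform index $k$.
The first player draws from $X_k$, and the second draws independently from $\widehat Y_k$, which it computes from its own iterates.
With more players, $\widehat Y_k$ can be sampled by rejection from $Y_k$, with acceptance probability $1/2$.

\section{Lower Bounds for Local Averages}\label{sec:lower}
Theorem~\ref{thm:main} uses negative weights and a bipartite graph.
We now show that neither can be dropped.
The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Limits of cyclic alternation]\label{thm:lower}
Let $\mathcal G$ be a graph on $\{1,\dots,n\}$ with at least one edge.
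There are $\kappa>0$ and $T_0$, depending only on $\mathcal G$, such that the following holds for all $T\ge T_0$, all $\eta\in(0,1]$, and all local averages $\mu$ of width $W\le T^{1/100}$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If the weights are nonnegative, then $\Gap(\mu)\ge\kappa T^{-2/3}$ in some game on $\mathcal G$.
\item If $\mathcal G$ is not bipartite, then $\Gap(\mu)\ge\kappa T^{-1/2}$ in some game on $\mathcal G$, for weights of any sign.
\end{enumerate}
In both cases the game is zero-sum, with at most three actions per player.
\end{theorem}

Applied to $\mu_T^{[1]}$, part (a) shows that the rate of \citet{hait2025} for empirical play is tight in self-play as well.
In particular, the logarithmic bound of \citet{nan2026} on the sum of the regrets does not extend to individual regrets.

Part (b) covers every cyclic order, since the numbering of the players is arbitrary.
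Its exponent is attained.
The usual Hedge bound gives $\sum_{k<T}\ip{e_b-x_{i,k}}{v_{i,k}}\le(\log d)/\eta+\eta T/2$, and $\norm{v_{i,k}-V_i(z_k)}_\infty\le n\eta$.
With a tuned stepsize, the empirical distribution therefore has gap $O(\sqrt{n\log d/T})$.

\section{Back-and-Forth Alternation in Arbitrary Games}\label{sec:snake}
The obstruction in Theorem~\ref{thm:lower}(b) arises because the same endpoint of each edge always moves first.
It disappears if every sweep is followed by a sweep in the reverse order:
\begin{equation}\label{eq:snake}
z_0=0,\qquad z_{k+1}=\mathcal S_\eta(z_k),\qquad
\mathcal S_\eta:=\phi_1^\eta\circ\dots\circ\phi_n^\eta\circ\phi_n^\eta\circ\dots\circ\phi_1^\eta .
\end{equation}
Each turn is still an ordinary Hedge update.
The following result is proved in Appendix~\ref{app:snake}.

\begin{theorem}[Back-and-forth alternation]\label{thm:snake}
In any $n$-player game, let $\mu=\frac1T\sum_{k=1}^Tx_{1,k}\otimes\dots\otimes x_{n,k}$ be the empirical distribution of the iterates \eqref{eq:snake} with $\eta=\frac18\bigl(\frac{\log d}{nT}\bigr)^{1/3}$.
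Then
\[
\Gap(\mu)\le6\,n^{1/3}\Bigl(\frac{\log d}T\Bigr)^{2/3}+\frac1T .
\]
\end{theorem}

We do not know whether some other schedule of turns improves the exponent $2/3$ on non-bipartite graphs.

\appendix
\newpage
\begin{center}{\LARGE\textbf{Appendices}}\end{center}

\section{Full proof of the main theorem}\label{app:main}

\subsection{The weights and the formal chain rule}

\begin{lemma}\label{lem:weights}
The weights \eqref{eq:weights} have the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\sum_s\alpha_s\bigl(p(s)-p(-s)\bigr)=p'(0)$ for every polynomial $p$ of degree at most $2N$.
\item $\sum_jc_j\bigl(g(j+1)-g(j)\bigr)=\sum_s\alpha_s\bigl(g(s)-g(-s)\bigr)$ for every sequence $g$.
\item $|\alpha_s|\le1/s$, $\ \sum_jc_j=1$, $\ \sum_j|c_j|\le2N$, and $\sum_j|c_j|\,|j|\le2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_s$ be the Lagrange basis polynomials for the nodes $-N,\dots,N$, so that $p=\sum_{s=-N}^Np(s)\ell_s$.
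For $s\ge1$,
\[
\ell_s'(0)=\frac{\prod_{t\ne0,s}(-t)}{\prod_{t\ne s}(s-t)}
=\frac{(-1)^{N+1}(N!)^2/s}{(-1)^{N-s}(N+s)!\,(N-s)!}=\alpha_s .
\]
Since $\ell_{-s}(t)=\ell_s(-t)$, we have $\ell_{-s}'(0)=-\alpha_s$ and $\ell_0'(0)=0$. This proves (i).

For (ii), write $g(s)-g(-s)=\sum_{j=-s}^{s-1}(g(j+1)-g(j))$ and exchange the sums.

Applying (i) and (ii) to the identity function gives $\sum_jc_j=1$.
The numbers $|\alpha_s|=\frac1s\binom{2N}{N+s}/\binom{2N}N\le\frac1s$ decrease in $s$, and the signs of $\alpha_s$ alternate.
Hence $|c_j|=|c_{-1-j}|\le\frac1{j+1}$ for $j\ge0$.
Each of the $2N$ terms in the last two sums of (iii) is therefore at most one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formal}]
For each integer $s$, the map $(\eta,z)\mapsto\M_\eta^sz$ is real-analytic and equals $z$ at $\eta=0$.
At the given point $z$, write its Taylor series as
\[
\M_\eta^sz=z+\sum\nolimits_{r\ge1}\eta^r\pi_r(s).
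\]
Clearly $\pi_r(0)=0$. We claim that $\pi_r$ is a vector-valued polynomial in $s$ of degree at most $r$.

For an analytic function $g(\eta,z')$, set $(\mathcal Dg)(\eta,z'):=g(\eta,\M_\eta z')-g(\eta,z')$.
The operator $\mathcal D$ commutes with multiplication by $\eta$, and $\mathcal Dg$ vanishes at $\eta=0$.
By induction, $\mathcal D^{r+1}g$ is $\eta^{r+1}$ times an analytic function.
Take $g(\eta,z')=z'$.
The $(r+1)$-st forward difference of the sequence $s\mapsto\M_\eta^sz$ equals $(\mathcal D^{r+1}g)(\eta,\M_\eta^sz)$, so its coefficient of $\eta^r$ is zero.
Thus the $(r+1)$-st difference of $\pi_r$ vanishes on $\mathbb Z$, which proves the claim.

The Taylor series of $D$ at $z$ starts in degree two.
The coefficient $p_r(s)$ of $\eta^r$ in $D(\M_\eta^sz)$ is therefore a linear combination of products of coordinates of $\pi_{r_1}(s),\dots,\pi_{r_m}(s)$, with $m\ge2$ and $r_1+\dots+r_m=r$.
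So $p_r$ is a polynomial of degree at most $r$ that is divisible by $s^2$.
For $r\le2N$, Lemma~\ref{lem:weights}(i) gives $\sum_s\alpha_s(p_r(s)-p_r(-s))=p_r'(0)=0$.
\end{proof}

\subsection{Complex stepsizes and finite modified-energy estimates}

Set $\rho:=n^{-1/2}$, and let $\Omega$ be the convex set of complex dual points with $\norm{\operatorname{Im}z}_\infty\le\rho$.

\begin{lemma}[Uniform analyticity]\label{lem:strip}
The functions $F_i$ and $V_i$ are holomorphic on a neighborhood of $\Omega$.
On $\Omega$ they satisfy $\norm{\nabla F_i}_1\le2$ and $\norm{V_i}_\infty\le2$.

Consider a composition of turns $\phi_i^{\pm\zeta}$ in which each player moves at most $m$ times, applied to a real point.
The result is holomorphic in $\zeta$ on a neighborhood of the disc $|\zeta|\le\rho/(2m)$.
On that disc it lies in $\Omega$, within $\ell_\infty$-distance $2m|\zeta|$ of the starting point.
\end{lemma}

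\begin{proof}
If $\norm{\operatorname{Im}u_i}_\infty<\pi/2$, then $\sum_be^{u_{i,b}}$ has positive real part.
This gives holomorphy, with the principal branch of the logarithm.
On $\Omega$, that real part is at least $\cos\rho\cdot\sum_b|e^{u_{i,b}}|$.
Hence $\norm{\nabla F_i}_1\le1/\cos\rho$, and by multilinearity $\norm{V_i}_\infty\le(\cos\rho)^{-n}$.
Both are at most $2$, since $(\cos\rho)^n\ge(1-\frac1{2n})^n\ge\frac12$.

A turn taken from a point of $\Omega$ changes one block by at most $2|\zeta|$.
By induction on the turns, every block stays within $2m|\zeta|\le\rho$ of its real starting value.
All intermediate points therefore lie in $\Omega$, and the remaining claims follow.
\end{proof}

We use the following form of the Schwarz lemma.
Suppose that $E$ is holomorphic near the disc $|\zeta|\le\zeta_0$, satisfies $|E(\zeta)|\le K|\zeta|$ on it, and has zero Taylor coefficients in all degrees up to $r$.
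The maximum principle for $E(\zeta)/\zeta^{r+1}$ gives
\begin{equation}\label{eq:schwarz}
|E(\eta)|\le K\eta\,(\eta/\zeta_0)^r\qquad(0<\eta\le\zeta_0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tool}]
Abbreviate $\Gamma=\Gamma_{i,b}$ and $\widehat\Gamma=\widehat\Gamma_{i,b}^{[N]}$.
By \eqref{eq:slow} and Lemma~\ref{lem:weights}(iii),
\[
|\widehat\Gamma(z_k)-\Gamma(z_k)|\le\sum\nolimits_j|c_j|\,|\Gamma(z_{k+j})-\Gamma(z_k)|\le2\eta\sum\nolimits_j|c_j|\,|j|\le4\eta N .
\]

For the second estimate, hold the real point $z_k$ fixed and define
\begin{align*}
D(z)&:=F_i(u_i)-F_i(u_{i,k})-\ip{x_{i,k}}{u_i-u_{i,k}},\\
E(\zeta)&:=\sum\nolimits_{s=1}^N\alpha_s\bigl(D(\M_\zeta^sz_k)-D(\M_\zeta^{-s}z_k)\bigr),
\end{align*}
where the pairing is extended bilinearly to complex vectors.
We have $\Gamma(z)=\Gamma(z_k)+\ip{x_{i,k}-e_b}{u_i-u_{i,k}}+D(z)$.
Substitute this into $\sum_jc_j(\Gamma(z_{k+j+1})-\Gamma(z_{k+j}))$ and apply Lemma~\ref{lem:weights}(ii) to the terms with $D$. This gives
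\[
\widehat\Gamma(z_{k+1})-\widehat\Gamma(z_k)=\eta\ip{x_{i,k}-e_b}{\widehat v_{i,k}}+E(\eta).
\]

Let $\zeta_0:=\rho/(2N)$.
On $\Omega$ we have $\norm{\nabla D}_1\le3$, so Lemma~\ref{lem:strip} yields $|D(\M_\zeta^{\pm s}z_k)|\le6s|\zeta|$ for $s\le N$ and $|\zeta|\le\zeta_0$.
Since $|\alpha_s|\le1/s$, it follows that $|E(\zeta)|\le12N|\zeta|$.
By Lemma~\ref{lem:formal}, we may apply \eqref{eq:schwarz} with $r=2N$.
The stepsize satisfies $\eta/\zeta_0\le1/4$, and $N4^{-N}\le1/4$, so
\[
|E(\eta)|\le12N\eta\,16^{-N}\le3\eta\,4^{-N}.\qedhere
\]
\end{proof}

\subsection{Proof of the equilibrium bound}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Write $\mu=\mu_T^{[N]}$ and $I=\{N,\dots,N+T-1\}$.
For $i\in\mathcal L$, equation \eqref{eq:feedback} gives $\widehat v_{i,k}=V_i(\widehat Y_k)$. Hence
\[
T\bigl(V_i(\mu)_b-U_i(\mu)\bigr)=\sum\nolimits_{k\in I}\ip{e_b-x_{i,k}}{\widehat v_{i,k}}\le\CReg_T .
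\]

For $i\in\mathcal R$, set $g(k,l):=\ip{e_b-x_{i,l}}{V_i(X_k)}$, so that $|g|\le2$. By linearity,
\[
T\bigl(V_i(\mu)_b-U_i(\mu)\bigr)=\sum\nolimits_jc_j\sum\nolimits_{k\in I}g(k,k+j).
\]
On the other hand, \eqref{eq:feedback} and the substitution $j\mapsto-1-j$ give
\[
\sum_{l\in I}\ip{e_b-x_{i,l}}{\widehat v_{i,l}}
=\sum_jc_j\sum_{l\in I}g(l+j+1,l)
=\sum_jc_j\sum_{l\in I}g(l-j,l)
=\sum_jc_j\sum_{k\in I-j}g(k,k+j).
\]
The sets $I$ and $I-j$ differ in at most $2|j|$ indices.
The two expressions therefore differ by at most $4\sum_j|c_j|\,|j|\le8N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
The total mass of $\widehat Y_k$ is $\sum_jc_j=1$.
Fix an action profile $a$ of the side $\mathcal R$.
By \eqref{eq:slow}, $|\log Y_{k+j}(a)-\log Y_k(a)|\le2n\eta|j|\le1/4$ for $|j|\le N$.
Using $|e^t-1|\le2|t|$ for $|t|\le1$, we obtain
\[
\Bigl|\frac{\widehat Y_k(a)}{Y_k(a)}-1\Bigr|
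\le\sum\nolimits_j|c_j|\,\Bigl|\frac{Y_{k+j}(a)}{Y_k(a)}-1\Bigr|
\le4n\eta\sum\nolimits_j|c_j|\,|j|\le8n\eta N\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:positive} shows that $\mu_T^{[N]}$ is a probability distribution.
Summing the second estimate of Lemma~\ref{lem:tool} gives, for all $i$ and $b$,
\[
\sum_{k=N}^{N+T-1}\ip{e_b-x_{i,k}}{\widehat v_{i,k}}
\le\frac{\widehat\Gamma_{i,b}^{[N]}(z_N)-\widehat\Gamma_{i,b}^{[N]}(z_{N+T})}\eta+3T4^{-N}.
\]
The first estimate, together with \eqref{eq:slow} and $\Gamma_{i,b}\ge0$, gives
$\widehat\Gamma_{i,b}^{[N]}(z_N)\le\log d+6\eta N$ and $\widehat\Gamma_{i,b}^{[N]}(z_{N+T})\ge-4\eta N$.
This proves \eqref{eq:creg}.
Since $T\le4^N$ and $1/\eta=8nN$, Lemma~\ref{lem:decomp} yields $T\Gap(\mu_T^{[N]})\le8nN\log d+18N+3$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

In each game below, only the endpoints $i<l$ of one edge have nonzero utilities.
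Their iterates are those of two-player alternating Hedge with $i$ moving first.
Constants in $O(\cdot)$ are absolute.
The notation $o(\cdot)$ refers to $T\to\infty$, uniformly over the admissible stepsizes and weights.

\subsection{A biased matching-pennies game}

Give both players the actions $\{1,2,3\}$. For $0<|\theta|\le1$, set
\begin{equation}\label{eq:game}
U_i(a)=-U_l(a)=\theta\bigl(\mathbf 1\{a_i=1\}-\tfrac13\bigr)\bigl(\mathbf 1\{a_l=1\}-\tfrac14\bigr).
\end{equation}
The strategies $x_i^*=(\frac13,\frac13,\frac13)$ and $x_l^*=(\frac14,\frac38,\frac38)$ earn zero against every opposing action.
Hence $\max_bV_i(\nu)_b\ge0$ and $\max_bV_l(\nu)_b\ge0$ for every signed measure $\nu$, and
\begin{equation}\label{eq:gap-payoff}
\Gap(\nu)\ge|U_i(\nu)| .
\end{equation}

Let $\sigma(t)=1/(1+e^{-t})$, and write the two probabilities of action $1$ as $\sigma(\xi_k)$ and $\sigma(\omega_k)$.
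Both equal $1/3$ initially, and actions $2$ and $3$ always have equal probability.
With $\kl$ the binary relative entropy, define
\[
P(\xi):=\kl\bigl(\tfrac13\,\|\,\sigma(\xi)\bigr),\qquad Q(\omega):=\kl\bigl(\tfrac14\,\|\,\sigma(\omega)\bigr).
\]
Then $P'=\sigma-\frac13$ and $Q'=\sigma-\frac14$, and each derivative of $P$ and $Q$ is bounded.
With $h:=\eta\theta$, the updates read
\begin{equation}\label{eq:planar}
\xi_{k+1}=\xi_k+hQ'(\omega_k),\qquad\omega_{k+1}=\omega_k-hP'(\xi_{k+1}).
\end{equation}

Let $H_0:=P(\xi_0)+Q(\omega_0)=\kl(\frac14\|\frac13)>0$.
The function $P+Q$ is strictly convex and coercive, with minimum zero.
Its level set $\mathcal C=\{P+Q=H_0\}$ is therefore a periodic orbit of the flow $\dot\xi=Q'(\omega)$, $\dot\omega=-P'(\xi)$.
Write $\langle f\rangle$ for the time average of $f$ over this orbit, and set
\[
f_1:=P''\,(Q')^2,\qquad f_2:=-\tfrac12P'P''Q'Q''+\tfrac16P'''\,(Q')^3 .
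\]

\begin{lemma}\label{lem:signs}
The constants $I_1:=\langle f_1\rangle$ and $I_2:=-\langle f_2\rangle$ are positive.
\end{lemma}

\begin{proof}
The function $f_1$ is nonnegative and not identically zero on $\mathcal C$, so $I_1>0$.
Along the flow, $\dot f_1=P'''(Q')^3-2P'P''Q'Q''$.
Hence $f_2=\frac14\dot f_1-\frac1{12}P'''(Q')^3$, and $12I_2=\langle P'''(Q')^3\rangle$.

Bounding relative entropy by the $\chi^2$-divergence gives $H_0\le1/32$.
By Pinsker's inequality, $|\sigma(\xi)-\frac13|\le\frac18$ and $|\sigma(\omega)-\frac14|\le\frac18$ on $\mathcal C$.
So $\xi,\omega<0$ on $\mathcal C$.
On the negative half-line, $P'''=Q'''=\sigma(1-\sigma)(1-2\sigma)>0$.

Let $\omega^*<0$ be the minimizer of $Q$, and set $\psi:=(Q')^2-2Q''(\omega^*)Q$.
Then $\psi(\omega^*)=0$, and $\psi'=2Q'\,(Q''-Q''(\omega^*))>0$ at every negative $\omega\ne\omega^*$.
Thus $Q'\psi>0$ at those points.
On $\mathcal C$ we have $P'''QQ'=P'''(\xi)(H_0-P(\xi))\,\dot\xi$, which is a time derivative and has average zero.
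Therefore $12I_2=\langle P'''Q'\psi\rangle>0$.
\end{proof}

The modified energy keeps the discrete trajectory near $\mathcal C$ for the whole run.

\begin{lemma}\label{lem:averaging}
Let $T^{-1/2}\le|h|\le T^{-1/5}$.
Then $(\xi_k,\omega_k)$ is within $o(1)$ of $\mathcal C$ for all $0\le k\le2T$.
Moreover, for each fixed smooth $f$ and all $0\le k_0\le T$,
\[
\frac1T\sum\nolimits_{k=k_0}^{k_0+T-1}f(\xi_k,\omega_k)=\langle f\rangle+o(1).
\]
\end{lemma}

\begin{proof}
The iterates depend only on $h$, so in this proof we may take $n=2$, $|\theta|=1$ and $\eta=|h|$.
Set $N=\lceil\log_4T\rceil$. For large $T$, Lemma~\ref{lem:tool} applies.
Along the trajectory, the function
\[
H:=\sum\nolimits_bx_i^*(b)\,\Gamma_{i,b}+\sum\nolimits_bx_l^*(b)\,\Gamma_{l,b}
\]
equals $P+Q$ plus a constant.
Let $\widehat H$ be the same combination of the modified energies.
We have $\ip{x_i^*}{v_{i,k}}=\ip{x_l^*}{v_{l,k}}=0$ for all $k$, and $c_j=c_{-1-j}$.
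So for $k\ge N$, Lemma~\ref{lem:tool} gives
\[
\widehat H(z_{k+1})-\widehat H(z_k)
=|h|\sum\nolimits_jc_j\bigl(U_i(x_{i,k}\otimes x_{l,k+j})-U_i(x_{i,k-j}\otimes x_{l,k})\bigr)+O(|h|4^{-N}).
\]
When we sum over an interval of indices $k$, at most $2|j|$ utility terms survive for each $j$.
By Lemma~\ref{lem:weights}(iii), $\widehat H$ changes by $O(N|h|)$ between any two times in $[N,2T]$.
The first estimate of Lemma~\ref{lem:tool} and \eqref{eq:slow} now give $H(z_k)-H(z_0)=O(N|h|)=o(1)$ for $k\le2T$.
The first claim follows because $P+Q$ has compact sublevel sets.

Let $\tau$ be the period of $\mathcal C$, and split the sum into blocks of $\lfloor\tau/|h|\rfloor$ steps.
One step of \eqref{eq:planar} agrees with the time-$h$ flow up to $O(h^2)$, and the vector field is globally Lipschitz.
By the discrete Gr\"onwall inequality, each block stays within $o(1)$ of a solution on $\mathcal C$, run backward if $h<0$.
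The average of $f$ over the block is then within $o(1)$ of a Riemann sum for $\langle f\rangle$.
The final incomplete block has length $O(1/|h|)=o(T)$.
\end{proof}

\subsection{The payoff of a local average}

For a local average and the edge $i<l$, define the moments
\[
m_r:=\sum\nolimits_j\gamma_j\bigl(j_l-j_i+\tfrac12\bigr)^r,\qquad r=1,2 .
\]

\begin{lemma}\label{lem:expansion}
Let $T^{-1/2}\le|h|\le T^{-1/5}$ and $W\le T^{1/100}$.
In the game \eqref{eq:game}, there are numbers $J_1=I_1+o(1)$ and $J_2=I_2+o(1)$ such that
\begin{equation}\label{eq:expansion}
\frac{U_i(\mu)}\theta=-h\,m_1J_1+h^2\bigl(3m_2+\tfrac14\bigr)J_2+O\Bigl(\frac1{|h|T}+\frac{W^2}T+W^5|h|^3\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=j_l-j_i\in[-2W,2W]$ and $I=\{2W,\dots,2W+T-1\}$.
For each $j$, shift the time index in the definition of $\mu$ by at most $2W$.
Since $\sum_j|\gamma_j|\le2W$, this gives
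\[
\frac{U_i(\mu)}\theta=\frac1T\sum_j\gamma_j\sum_{k\in I}P'(\xi_k)Q'(\omega_{k+\lambda})+O\Bigl(\frac{W^2}T\Bigr).
\]
Set $D_k(s):=P(\xi_{k+s})-P(\xi_k)-P'(\xi_k)(\xi_{k+s}-\xi_k)$. By \eqref{eq:planar},
\begin{equation}\label{eq:split}
hP'(\xi_k)Q'(\omega_{k+\lambda})=\bigl[P(\xi_{k+\lambda+1})-P(\xi_{k+\lambda})\bigr]-\bigl[D_k(\lambda+1)-D_k(\lambda)\bigr].
\end{equation}
The first bracket sums over $k\in I$ to $P(\xi_{2W+T})-P(\xi_{2W})+O(W|h|)$.
By Lemma~\ref{lem:averaging} and $\sum_j\gamma_j=1$, its weighted sum over $j$ is $O(1+W^2|h|)$.

For the second bracket, define the difference quotients
\begin{align*}
\delta_k&:=\frac{\xi_{k+1}-\xi_{k-1}}{2h}=Q'(\omega_k)+O(|h|),\\
\delta_k'&:=\frac{\xi_{k+1}-2\xi_k+\xi_{k-1}}{h^2}=-Q''(\omega_k)P'(\xi_k)+O(|h|).
\end{align*}
The first and second differences of $(\omega_k)$ are $O(|h|)$ and $O(h^2)$, so the third differences of $(\xi_k)$ are $O(|h|^3)$.
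Quadratic interpolation at $s=-1,0,1$ therefore gives
\[
\xi_{k+s}-\xi_k=sh\,\delta_k+\tfrac12s^2h^2\delta_k'+O(|sh|^3).
\]
For $|sh|\le1$, Taylor's formula for $P$ now yields $D_k(s)=\frac12s^2h^2A_k+s^3h^3B_k+O(s^4h^4)$, where
\begin{align*}
A_k&:=P''(\xi_k)\delta_k^2=f_1(\xi_k,\omega_k)+O(|h|),\\
B_k&:=\tfrac12P''(\xi_k)\delta_k\delta_k'+\tfrac16P'''(\xi_k)\delta_k^3=f_2(\xi_k,\omega_k)+O(|h|).
\end{align*}
Consequently,
\[
D_k(\lambda+1)-D_k(\lambda)=h^2A_k\bigl(\lambda+\tfrac12\bigr)+h^3B_k\Bigl(3\bigl(\lambda+\tfrac12\bigr)^2+\tfrac14\Bigr)+O(W^4h^4).
\]
Set $J_1:=\frac1T\sum_{k\in I}A_k$ and $J_2:=-\frac1T\sum_{k\in I}B_k$.
They have the stated limits by Lemma~\ref{lem:averaging}.
Summing \eqref{eq:split} with the weights $\gamma_j$ and dividing by $hT$ proves \eqref{eq:expansion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $p=1/3$ in case (a) and $p=1/2$ in case (b).
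Let $C\ge1$ be a large constant that depends only on $\mathcal G$.

\paragraph{Small stepsizes.}
Suppose $\eta\le CT^{-p}$.
On any edge $i<l$, give player $i$ two actions and set $U_i(a)=-U_l(a)=\mathbf 1\{a_i=1\}$.
Then $x_{i,k}(2)=1/(1+e^{\eta k})$, which is at least $1/4$ for $k\le T^p/C$.
Consider the deviation to action $1$, and shift each time sum by at most $2W$. For large $T$,
\[
\Gap(\mu)\ge\frac1T\sum_j\gamma_j\sum_{k=W}^{W+T-1}x_{i,k+j_i}(2)
\ge\frac1T\Bigl(\sum_{k=0}^{T-1}x_{i,k}(2)-4W^2\Bigr)\ge\frac{T^{p-1}}{8C}.
\]

From now on, $\eta>CT^{-p}$.
We use the game \eqref{eq:game}, with $|\theta|$ chosen so that $|h|=\min\{\eta,T^{-1/5}\}$.
For large $T$ we have $|h|\ge CT^{-p}$, and Lemma~\ref{lem:expansion} applies.

\paragraph{Nonnegative weights.}
Take any edge. Since the weights are nonnegative, $m_2\ge1/4$.
Choose the sign of $\theta$ so that $-hm_1\ge0$.
For large $T$, the two main terms of \eqref{eq:expansion} then sum to at least $I_2h^2/2$.
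The errors satisfy $1/(|h|T)\le h^2/C^3$ and $W^2/T+W^5|h|^3=o(h^2)$.
For large $C$ and $T$, inequality \eqref{eq:gap-payoff} and $\eta\le1$ give
\[
\Gap(\mu)\ge\frac{I_2}4|\theta|h^2=\frac{I_2}4\cdot\frac{|h|^3}\eta
\ge\frac{I_2}4\min\{\eta^2,T^{-3/5}\}\ge\frac{I_2}4T^{-2/3}.
\]

\paragraph{Odd cycles.}
Let $\mathcal G$ contain a cycle of odd length $L$, and set $\beta_i:=\sum_j\gamma_jj_i$.
The edge $i<l$ has $m_1=\beta_l-\beta_i+\frac12$.
Add these numbers around the cycle, with a plus sign if the edge is traversed from its smaller endpoint and a minus sign otherwise.
The $\beta$'s cancel, and an odd number of terms $\pm\frac12$ remains.
Some edge of the cycle therefore has $|m_1|\ge1/(2L)$. We place the game on that edge.

For large $T$, the first term of \eqref{eq:expansion} has absolute value at least $I_1|h|/(4L)$.
The second is $O(W^3h^2)=o(|h|)$.
The errors satisfy $1/(|h|T)\le|h|/C^2$ and $W^2/T+W^5|h|^3=o(|h|)$.
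For large $C$ and $T$,
\[
\Gap(\mu)\ge\frac{I_1}{8L}\cdot\frac{h^2}\eta\ge\frac{I_1}{8L}\min\{\eta,T^{-2/5}\}\ge\frac{I_1}{8L}T^{-1/2}.
\]
This completes the proof.\qed

\section{Proof of the back-and-forth bound}\label{app:snake}

\begin{proof}[Proof of Theorem~\ref{thm:snake}]
The order of turns is a palindrome, so $\mathcal S_\eta^{-1}=\mathcal S_{-\eta}$.
Fix $i$, $b$ and $k\ge1$.
Write $\Gamma=\Gamma_{i,b}$ and $r_k=\ip{e_b-x_{i,k}}{V_i(z_k)}$, and define
\[
E(\zeta):=\Gamma(\mathcal S_\zeta z_k)-\Gamma(\mathcal S_{-\zeta}z_k)+4\zeta r_k .
\]
The function $E$ is odd.
Block $i$ of $\mathcal S_\zeta z_k$ equals $u_{i,k}+2\zeta V_i(z_k)+O(\zeta^2)$, so $E'(0)=0$.
Hence the Taylor coefficients of $E$ vanish in all degrees up to two.

Each player moves twice, so Lemma~\ref{lem:strip} applies on the disc $|\zeta|\le\zeta_0:=\rho/4$.
Since $\norm{\nabla\Gamma}_1\le3$ on $\Omega$ and $|r_k|\le2$, we get $|E(\zeta)|\le(12+12+8)|\zeta|$ there.
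For $\eta\le\zeta_0$, inequality \eqref{eq:schwarz} gives
\[
\bigl|\Gamma(z_{k+1})-\Gamma(z_{k-1})+4\eta r_k\bigr|\le32\eta\,(\eta/\zeta_0)^2=512\,n\eta^3 .
\]
The same bound holds for $\eta>\zeta_0$.
Indeed, $\Gamma$ changes by at most $4\eta$ per round, so the left side never exceeds $16\eta$.

Sum over $k=1,\dots,T$, and use $\Gamma\ge0$ and $\Gamma(z_0)+\Gamma(z_1)\le2\log d+4\eta$. We obtain
\[
V_i(\mu)_b-U_i(\mu)=\frac1T\sum_{k=1}^Tr_k\le\frac{\log d}{2\eta T}+128\,n\eta^2+\frac1T .
\]
For the stated stepsize, the first two terms sum to $6n^{1/3}(\log d/T)^{2/3}$.
\end{proof}

\end{document}
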